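\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}_d}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\ARE}{\operatorname{ARE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\title{A Chernoff--Savage theorem for the energy test:\\ spherical location models in dimension four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the two-sample energy test loses when the observations are replaced by distribution-free multivariate ranks, obtained by optimal assignment to a fixed reference law. All densities have a finite mean and finite Fisher information. Efficiency means Pitman efficiency against shifts, in the limit of small levels. For spherical densities in dimension $d\ge4$, nothing is lost if the reference is a multivariate logistic law whose score function equals its spatial rank function. The efficiency is then at least one, with equality only in the location-scale family of that law. With the normal reference we obtain a bound that needs no symmetry: in every dimension $d\ge2$, the direction-averaged efficiency exceeds $\max\{2/3,(d-1)/(d+5)\}$. At any fixed level and power, the least Pitman efficiency of this normal version over spherical densities tends to one as $d\to\infty$. Whether the sharp bound holds for $d=2,3$ is left open.
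\end{abstract}

\section{Introduction}

Suppose that $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent samples from absolutely continuous distributions $F$ and $G$ on $\R^d$, and put $N=m+n$. A standard omnibus procedure for
\[
H_0:F=G\quad\text{vs}\quad H_a:F\ne G
\]
is the energy test of Sz\'ekely and Rizzo \cite{SR} and Baringhaus and Franz \cite{BF}. It rejects for large values of
\begin{equation}\label{TE}
T_E=\frac{mn}{N}\Big\{\frac1{mn}\sum_{i,j}\|X_i-Y_j\|-\frac1{2m^2}\sum_{i,j}\|X_i-X_j\|-\frac1{2n^2}\sum_{i,j}\|Y_i-Y_j\|\Big\}.
\end{equation}
The null distribution of $T_E$ depends on $F$.

For $d=1$, Curry, Dang and Sang \cite{CDS} removed this dependence by computing \eqref{TE} from the ranks. For $d\ge2$ they used spatial ranks, which are not distribution free, and suggested looking at other rank functions. In their simulations of location alternatives, ranking cost very little power for normal data and gained a great deal for heavy-tailed data. This raises the question of whether the ranks can be chosen so that they are distribution free and cost the energy test nothing.

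We consider ranks defined by optimal assignment \cite{CGHH,HBCM}. Fix an absolutely continuous reference law $\mu$ with a finite mean. Take $N$ distinct points whose empirical distribution converges to $\mu$, weakly and in first absolute moment. Match the pooled sample to these points so that the sum of squared distances is least. Let $T_\mu$ be the statistic \eqref{TE} computed from the matched points. This is the rank energy statistic of Deb and Sen \cite{DS} and Deb, Bhattacharya and Sen \cite{DBS}. It is exactly distribution free and consistent. For $d=1$ and an equally spaced grid, it is the statistic of \cite{CDS}.

In this paper we compare $T_\mu$ with $T_E$ under shifts of a density with a finite mean and finite Fisher information. We mainly use Pitman efficiency in the limit of small levels. Our main result answers the question for spherical densities in dimension $d\ge4$: there is a reference law $\nu_d$ for which the efficiency is never below one. The spatial rank selects this law, through the equation
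\[
-\nabla\log p(x)=\int\frac{x-y}{\|x-y\|}\,p(y)\,dy
\]
for its density $p$. On the line, the logistic density solves this equation. Our second result drops the symmetry assumption. With the normal reference, the efficiency averaged over directions exceeds $2/3$ for every $d\ge2$, and its infimum over densities tends to one as $d\to\infty$.

The models for such statements are the theorems of Hodges and Lehmann \cite{HL} and Chernoff and Savage \cite{CS}, which compare linear rank tests with the $t$ test. Hallin and Paindaveine \cite{HP} extended them to elliptical laws. The closest work to ours is \cite{DBS}. It proves bounds of both kinds for linear statistics of assignment ranks relative to Hotelling's test, in elliptical and independent component models. For rank energy and rank kernel tests, it shows that the efficiency is nontrivial, and notes that its dependence on the level and the power makes lower bounds difficult. We know of no earlier uniform lower bound for a multivariate rank energy test relative to the energy test. Other related works are M\"ott\"onen, Oja and Tienari \cite{MOT} on the efficiency of linear spatial rank tests, and Kim, Balakrishnan and Wasserman \cite{KBW} on a robust competitor of the energy test. The small-level limit is the usual counterpart of local Bahadur efficiency for quadratic statistics; see Wieand \cite{W}, Gregory \cite{G} and Nikitin \cite{N}.

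Section \ref{main} defines the efficiency and states the results for spherical laws. Section \ref{ext} treats general densities. Section \ref{summ} is a summary, and Section \ref{proofs} contains the proofs.

\section{Main Results}\label{main}

From now on $d\ge2$. Let $\cP$ be the class of distributions $F$ with a finite mean and a density $f$ such that $\sqrt f$ has a square integrable weak gradient. For $X\sim F\in\cP$, write $s=-\nabla f(X)/f(X)$ for the score. The subscripts $1$ and $2$ indicate independent copies. Put
\[
R(x,F)=\E\frac{x-X}{\|x-X\|},\qquad I(F)=\E\|s\|^2,\qquad J(F)=(d-1)\,\E\frac1{\|X_1-X_2\|}.
\]
Thus $R(\cdot,F)$ is the spatial rank function. The population version of the assignment rank is $U=\nabla\varphi(X)$, where $\nabla\varphi$ is the almost surely unique gradient of a convex function that carries $F$ to $\mu$. This map is almost surely invertible \cite{M95}.

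The kernel $k(x,y)=\|x\|+\|y\|-\|x-y\|$ equals $\langle\Psi(x),\Psi(y)\rangle$ for a map $\Psi$ into a separable Hilbert space, and $\|\Psi(x)-\Psi(y)\|^2=2\|x-y\|$. Let $Z$ have a finite mean, and let $h$ be a centered square integrable function of $Z$, scalar or vector valued. Define
\[
\cE(h;Z)=\E[h_1^Th_2\,k(Z_1,Z_2)].
\]
This is positive unless $h=0$, because $\R^d$ has strong negative type \cite{L}. If $Z\sim P$, let $\lambda(P)$ be the largest eigenvalue of the covariance operator of $\Psi(Z)$. It is the best constant in
\begin{equation}\label{lam}
\cE(h;Z)\le\lambda(P)\,\E\|h\|^2 .
\end{equation}

Fix a unit vector $e$. Let $G$ be the shift of $F$ by $\delta\sqrt{N/(mn)}\,e$, and let $m/N$ converge to a limit in $(0,1)$. Each test is given critical values that converge in probability under $H_0$ to the upper $\alpha$ quantile of its null limit. Let $\delta_E$ and $\delta_\mu$ be the least positive values of $\delta$ at which the two tests have limiting power $\beta\in(\alpha,1)$. The Pitman efficiency of $T_\mu$ relative to $T_E$ is $\ARE_{\alpha,\beta}(\mu,F,e)=\delta_E^2/\delta_\mu^2$. The following statement is standard in substance; compare \cite{G,DBS}.

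\begin{theorem}\label{local}
Let $F\in\cP$. Under these alternatives, $2T_E$ and $2T_\mu$ converge in distribution to $\|W+\delta\kappa\|^2$. Here $W$ is a centered Gaussian element with the covariance of $\Psi(Z)$ and $\kappa=\E[(e^Ts)\Psi(Z)]$, where $Z=X$ for $T_E$ and $Z=U$ for $T_\mu$. Moreover, for every $\beta\in(0,1)$,
\[
\lim_{\alpha\to0}\ARE_{\alpha,\beta}(\mu,F,e)=\frac{c_\mu(e)}{c_E(e)},\qquad
c_\mu(e)=\frac{\cE(e^Ts;U)}{\lambda(\mu)},\quad c_E(e)=\frac{\cE(e^Ts;X)}{\lambda(F)}.
\]
\end{theorem}

We will see that $\cE(s;X)=J(F)$. Averaging the two slopes over the uniform distribution of $e$, we define
\begin{equation}\label{eff}
\eff(\mu,F)=\frac{\int c_\mu(e)\,de}{\int c_E(e)\,de}=\frac{\cE(s;U)\,\lambda(F)}{J(F)\,\lambda(\mu)}.
\end{equation}
If $F$ and $\mu$ are spherical, the slopes do not depend on $e$, and \eqref{eff} is the efficiency in every direction. Note that the competitor enters through $\lambda(F)$, an eigenvalue of an integral operator that depends on the unknown $F$.

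\begin{theorem}\label{compare}
Let $d\ge4$, and let $\mu\in\cP$ be spherical with a positive, continuously differentiable density. Then for every spherical $F\in\cP$,
\begin{equation}\label{cmp}
\eff(\mu,F)\ge\frac{J(\mu)}{\lambda(\mu)I(\mu)}.
\end{equation}
The inequality is strict unless $F$ is in the location-scale family of $\mu$.
\end{theorem}

The right side of \eqref{cmp} is the fraction of the Fisher information that the energy test attains at $\mu$ itself. So the best reference is one at which the energy test is fully efficient. We find it by minimizing
\begin{equation}\label{free}
\mathcal F(p)=\int p\log p+\frac12\iint\|x-y\|\,p(x)p(y)\,dx\,dy
\end{equation}
over all densities with a finite mean. The next theorem is our main result.

\begin{theorem}\label{CS}
Let $d\ge4$. The functional \eqref{free} has exactly one minimizer $\nu_d$ that is spherical about the origin. It belongs to $\cP$, and its score function is $R(\cdot,\nu_d)$. For every spherical $F\in\cP$,
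\[
\eff(\nu_d,F)\ge1,
\]
with equality if and only if $F$ is in the location-scale family of $\nu_d$.
\end{theorem}

Hence, for any other spherical $F\in\cP$ and any $\beta$, the distribution-free test is strictly more Pitman efficient than the energy test at all sufficiently small levels. No reference can give a bound above one, since $\eff(\mu,\nu_d)\le1$ for every $\mu$.

\begin{remark}
The proof rests on an inequality for pairs of observations, Lemma \ref{pair}. That lemma is false for $d=3$. We do not know whether Theorem \ref{CS} holds for $d=2,3$.
\end{remark}

The standard normal law $\gamma_d$ is a more convenient reference. Put
\[
J_d=\frac{\Gamma((d+1)/2)}{\Gamma(d/2)},\qquad \ell_d=\frac{(d+2)\,\Gamma(d+1)}{\sqrt2\;\Gamma(d+5/2)}.
\]
Lemma \ref{normal} shows that $J(\gamma_d)=J_d$ and $\lambda(\gamma_d)\le\ell_d$. For $d\ge4$ and spherical $F\in\cP$, Theorem \ref{compare} then gives
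\begin{equation}\label{939}
\eff(\gamma_d,F)\ge\frac{J_d}{d\,\ell_d}>0.939 .
\end{equation}
In high dimensions, the restriction to small levels can be removed.

\begin{theorem}\label{fixed}
Fix $0<\alpha<\beta<1$. The infimum of $\ARE_{\alpha,\beta}(\gamma_d,F,e)$ over all spherical $F\in\cP$ and all unit vectors $e$ tends to $1$ as $d\to\infty$.
\end{theorem}

\section{Extension to General Densities}\label{ext}

Without symmetry, the map $\nabla\varphi$ has no explicit form. For the normal reference we can still compare it with the spatial rank, one projection at a time.

\begin{theorem}\label{general}
For every $d\ge2$ and every $F\in\cP$, the direction-averaged efficiency satisfies
\[
\eff(\gamma_d,F)\ge\frac{\lambda(F)J(F)}{J_d\ell_d}\ge\frac1{J_d\ell_d}\max\Big\{\frac13,\frac{d-1}{2(d+5)}\Big\}>\max\Big\{\frac23,\frac{d-1}{d+5}\Big\}.
\]
\end{theorem}

Since $\eff(\gamma_d,\gamma_d)=1$, the infimum over $\cP$ tends to one as $d\to\infty$. The supremum is infinite in every dimension. Indeed, for $F=(1-\epsilon)N(0,I_d)+\epsilon N(0,\epsilon^{-4}I_d)$ we have $J(F)\ge(1-\epsilon)^2J_d$ and $\lambda(F)\ge\lambda(\gamma_d)/\epsilon$.

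For a general $F$, we make no claim about an individual direction. If $F$ is invariant under permutations and sign changes of the coordinates, then both slopes are constant in $e$, and the bound holds in every direction. Table \ref{tab} lists some values.

\begin{table}[thb]
\centering
\begin{tabular}{llcccccc}\hline\hline
Reference&Densities&$d=2$&$d=3$&$d=4$&$d=5$&$d=10$&$d\to\infty$\\\hline
$\nu_d$&spherical&--&--&1&1&1&1\\
$\gamma_d$&spherical&--&--&0.939&0.947&0.969&1\\
$\gamma_d$&all of $\cP$&0.773&0.728&0.708&0.697&0.679&1\\\hline\hline
\end{tabular}
\caption{Lower bounds for $\eff$ from Theorem \ref{CS}, \eqref{939} and Theorem \ref{general}, rounded down. Only the first row is claimed to be sharp for finite $d$.\label{tab}}
\end{table}

\section{Summary}\label{summ}

We have compared the energy test with its distribution-free rank version under shifts, for densities with a finite mean and finite Fisher information. In the limit of small levels, ranking costs nothing for spherical densities when $d\ge4$, provided that the reference is $\nu_d$. With the normal reference, the direction-averaged loss is less than one third for all such densities, spherical or not, and it is $O(1/d)$ uniformly in the density.

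Two questions remain. The first is whether the sharp bound holds for $d=2,3$. The second is whether $\eff(\nu_d,F)\ge1$ holds without spherical symmetry. Our results concern location alternatives only.

\section{Proofs}\label{proofs}

The first lemma shows why spatial ranks appear: the energy kernel maps the score to the spatial rank.

\begin{lemma}\label{score}
Let $X\sim F\in\cP$, and let $h$ be a centered, square integrable, $\R^d$-valued function of $X$. Then
\begin{equation}\label{cs}
\cE(s;X)=\E[s^TR(X,F)]=J(F),\qquad \big(\E[h^TR(X,F)]\big)^2\le J(F)\,\cE(h;X).
\end{equation}
\end{lemma}

\pf{Lemma \ref{score}} Since $\nabla f$ is integrable, $\E[s\,\psi(X)]=\E\nabla\psi(X)$ for every bounded Lipschitz $\psi$. Taking $\psi=k(x,\cdot)$ gives $\E[s\,k(x,X)]=R(x,F)-R(0,F)$. Therefore
\[
\E[h_1^Ts_2\,k(X_1,X_2)]=\E[h^TR(X,F)].
\]
The divergence of $z/\sqrt{\|z\|^2+\epsilon}$ lies between $0$ and $d/\|z\|$, and it tends to $(d-1)/\|z\|$ as $\epsilon\to0$. Integrate by parts with this field at $z=X_1-X_2$. Fatou's lemma shows that $J(F)<\infty$, and dominated convergence then gives $\E[s^TR(X,F)]=J(F)$. The inequality in \eqref{cs} is the Cauchy--Schwarz inequality for the form $\cE$. \done

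\pf{Theorem \ref{local}} Let $V_1,\dots,V_N$ be the pooled sample, and let $\hat U_1,\dots,\hat U_N$ be the matched points. Put $\xi_i=-\sqrt{n/(mN)}$ for $i\le m$ and $\xi_i=\sqrt{m/(nN)}$ for $i>m$. Then $\sum\xi_i=0$, $\sum\xi_i^2=1$, and
\[
2T_E=\Big\|\sum\xi_i\Psi(V_i)\Big\|^2,\qquad 2T_\mu=\Big\|\sum\xi_i\Psi(\hat U_i)\Big\|^2 .
\]
Under $H_0$, given the unordered pooled sample, all orderings are equally likely. So the conditional second moment of $\sum\xi_i\{\Psi(\hat U_i)-\Psi(\nabla\varphi(V_i))\}$ is at most
\[
\frac2{N-1}\sum_{i=1}^N\|\hat U_i-\nabla\varphi(V_i)\| .
\]
Under our assumptions on the grid, this tends to $0$ in probability \cite[Theorem 2.1]{DBS}. The location family is differentiable in quadratic mean. By contiguity, we may therefore replace $\hat U_i$ by $\nabla\varphi(V_i)$ under the alternatives too. The central limit theorem in Hilbert space and Le Cam's third lemma give the stated limits.

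The upper $\alpha$ quantile $q_\alpha$ of $\|W\|$ satisfies $q_\alpha^2\sim2\lambda\log(1/\alpha)$ as $\alpha\to0$, where $\lambda$ is the largest eigenvalue of the covariance of $W$. By the triangle inequality, the value of $\delta$ that gives power $\beta$ satisfies $\delta\|\kappa\|=q_\alpha+O(1)$. Since $\|\kappa\|^2=\cE(e^Ts;Z)>0$, the result follows. \done

For $\mu\in\cP$, let $s_\mu$ be the score of $\mu$ evaluated at $U$. Define
\[
A=\E[s^TR(U,\mu)],\qquad\Lambda=\cE(s_\mu;X).
\]
Lemma \ref{score} for $\mu$, and \eqref{lam} for $F$, give
\begin{equation}\label{reduce}
\cE(s;U)\ge\frac{A^2}{J(\mu)},\qquad\lambda(F)\ge\frac{\Lambda}{I(\mu)}.
\end{equation}
Using the transported reference score as a test function follows the pattern of Gastwirth and Wolff's proof \cite{GW} of the classical theorem. Our task is to bound $A^2\Lambda$ from below.

Let $D(z)=(I_d-zz^T/\|z\|^2)/\|z\|$ be the Hessian of the norm. Let $\theta_1,\theta_2$ be independent and uniform on the unit sphere. For distinct $r_1,r_2>0$, put
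\begin{align*}
C(r_1,r_2)&=\E\tr D(r_1\theta_1-r_2\theta_2),\\
B(r_1,r_2)&=\E\,\theta_1^TD(r_1\theta_1-r_2\theta_2)\theta_1=r_2^2\,\E\frac{1-(\theta_1^T\theta_2)^2}{\|r_1\theta_1-r_2\theta_2\|^3}.
\end{align*}
Both are homogeneous of degree $-1$. Also $C$ is symmetric, and $r_1^2B(r_1,r_2)=r_2^2B(r_2,r_1)$. For $0<x<1$ write
\[
C(x)=C(x,1),\qquad B(x)=B(x,1),\qquad w=\sqrt B,\qquad y=-xB'/B .
\]

\begin{lemma}\label{ode}
Let $d\ge4$. On $(0,1)$ we have $\inf B>0$, $0\le y<3/2$, and
\begin{gather}
(xC)'=B\,(d-y),\qquad -C'=xB\,(d-3+y),\label{der}\\
y(d-y)\le x^2(d-3+y)(3-y).\label{ric}
\end{gather}
If $d=4$, then also $y\ge x^2/2$.
\end{lemma}

\pf{Lemma \ref{ode}} Let $u(r_1,r_2)=\E\|r_1\theta_1-r_2\theta_2\|$. By the formula for the Hessian of a radial function, $B=\partial_1^2u$ and $C=\partial_1^2u+(d-1)\partial_1u/r_1$. Hence
\[
\partial_1(r_1C)=\partial_1(r_1B)+(d-1)B .
\]
At $(r_1,r_2)=(x,1)$, this is the first identity in \eqref{der}. If $x=r_2/r_1<1$, then $r_1C(r_1,r_2)=C(x)$ and $r_1B(r_1,r_2)=x^2B(x)$. The display becomes $-xC'=-x(x^2B)'+(d-1)x^2B$, which is the second identity.

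It follows that $C=B\{d-y+x^2(d-3+y)\}$. Differentiating this and comparing with \eqref{der}, we get
\begin{equation}\label{riccati}
x(1-x^2)\,y'=x^2(d-3+y)(3-y)-y(d-y).
\end{equation}
The norm $\|z\|$ is a constant multiple of $\int|e^Tz|\,de$. So $u$ is a constant multiple of $\E|r_1e^T\theta_1-r_2e^T\theta_2|$. The density of $e^T\theta_i$ is proportional to $(1-z^2)^{(d-3)/2}$. Differentiating twice in $r_1$ gives
\[
B(x)=\text{const}\cdot\int_0^1z^2(1-z^2)^{(d-3)/2}(1-x^2z^2)^{(d-3)/2}\,dz .
\]
Thus $\inf B>0$, $y\ge0$ and $y(0+)=0$.

Take $\log z$ as the variable of integration. The integrand is then jointly log-concave in $(\log z,\log x)$. Marginals of log-concave functions are log-concave \cite{P}, so $\log B$ is concave in $\log x$. This means that $y'\ge0$, and \eqref{riccati} gives \eqref{ric}. Since \eqref{ric} fails at $y=3/2$, continuity gives $y<3/2$.

For $d=4$, let $z$ have density proportional to $z^2(1-z^2)^{1/2}$ on $(0,1)$. Then
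\[
y=x^2\,\frac{\E[z^2(1-x^2z^2)^{-1/2}]}{\E(1-x^2z^2)^{1/2}}\ge x^2\,\E z^2=\frac{x^2}2 .
\]
This completes the proof. \done

\begin{lemma}\label{pair}
Let $d\ge4$, $t,v\in(0,1)$, and $a_1,a_2>0$ with $a_2/a_1=v/t$. Put
\[
L_1=w(t)\sqrt{a_1}-\frac{w(v)}{\sqrt{a_1}},\qquad L_2=t\,w(t)\sqrt{a_2}-\frac{v\,w(v)}{\sqrt{a_1}} .
\]
Then, with $\epsilon_d=\inf B/100$,
\begin{equation}\label{two}
C(t)(a_1+a_2-2)+C(v)\Big(\frac1{a_1}-a_2\Big)-L_1^2-L_2^2\ge\epsilon_d\Big(a_1+\frac1{a_1}-2\Big).
\end{equation}
\end{lemma}

For $d=3$ the functions $B$ and $C$ are constant, and the left side is negative when $a_1=1$ and $v\ne t$.

\pf{Lemma \ref{pair}} By continuity we may assume $t\ne v$. Let $\av[\cdot]$ denote the average over $x$ between $t$ and $v$, so that $\av[h']=\{h(v)-h(t)\}/(v-t)$. Put $p_i=\sqrt{a_i}-1/\sqrt{a_i}$ and
\[
K_1=\av[(xC)'],\qquad K_2=v\av[-C'] .
\]
By Lemma \ref{ode}, $K_1\ge\inf B$ and $K_2>0$. Substitute $a_2=a_1v/t$ and compare the coefficients of the powers of $a_1$. This gives the identities
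\begin{align*}
C(t)(a_1+a_2-2)+C(v)(1/a_1-a_2)&=K_1p_1^2+K_2p_2^2,\\
L_1&=\av[(xw)']\,p_1-\sqrt{tv}\,\av[w']\,p_2,\\
L_2&=\sqrt v\,\av[(x^{3/2}w)']\,p_1-v\sqrt t\,\av[(x^{1/2}w)']\,p_2 .
\end{align*}
By the Cauchy--Schwarz inequality, $L_1^2+L_2^2\le\tau\,(K_1p_1^2+K_2p_2^2)$, where
\[
\tau=\frac{\av[(xw)']^2+v\av[(x^{3/2}w)']^2}{\av[(xC)']}+\frac{t\av[w']^2+tv\av[(x^{1/2}w)']^2}{\av[-C']} .
\]
It suffices to show that $\tau\le0.99$.

We have $(x^jw)'=x^{j-1}w\,(2j-y)/2$. Apply $\av[h]^2/\av[g]\le\av[h^2/g]$ to each of the four terms, and use $t,v\le1$ in the first three. With \eqref{der}, this gives
\[
\tau\le\av[\Theta]+tv\av\Big[\frac{(1-y)^2}{4x^2(d-3+y)}\Big],\qquad
\Theta=\frac{(2-y)^2+x(3-y)^2}{4(d-y)}+\frac{y^2}{4x^3(d-3+y)} .
\]
The second summand in the bound for $\tau$ is at most $1/4$, because $(1-y)^2\le1\le d-3+y$ and $tv\av[x^{-2}]=1$. It remains to show that $\Theta\le0.74$.

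By \eqref{ric},
\[
\Theta\le\frac{(2-y)^2+(3-y)\{x(3-y)+y/x\}}{4(d-y)} .
\]
Since $d-3+y\le d-y$, inequality \eqref{ric} also gives $y\le x^2(3-y)$. So $z(3-y)+y/z$ is nondecreasing in $z\in[x,1]$. Replacing $x$ by $1$ in the braces, we obtain
\[
\Theta\le\frac{13-7y+y^2}{4(d-y)} .
\]
If $d\ge5$, this is at most $13/20$. If $d=4$, it equals $\frac14\{3-y+1/(4-y)\}$, which decreases in $y$ and is less than $0.74$ for $y\ge0.32$. If $d=4$ and $y<0.32$, then $x\le\sqrt{2y}<0.8$. Replacing $x$ by $0.8$ instead gives
\[
\Theta\le\frac{11.2-5.05y+0.55y^2}{4(4-y)}\le0.7 .
\]
This completes the proof. \done

\begin{lemma}\label{key}
Under the assumptions of Theorem \ref{compare}, $A^2\Lambda\ge J(F)J(\mu)^2$. The inequality is strict unless $F$ is in the location-scale family of $\mu$.
\end{lemma}

\pf{Lemma \ref{key}} Center both laws at the origin. Then $X=r\theta$ and $U=\rho\theta$, where $\theta$ is uniform and independent of $r$, and $\rho$ is a nondecreasing function of $r$. Put $a=\rho/r$. We shall prove that
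\begin{equation}\label{add}
2A+\Lambda-J(F)-2J(\mu)\ge2\epsilon_d\,\E\Big[\frac{a_1+1/a_1-2}{\rho_2};\ \rho_1<\rho_2\Big].
\end{equation}
This implies the lemma. Multiplying $X$ by $c$ multiplies $\Lambda$ by $c$ and divides $A$ and $J(F)$ by $c$, so the assertion is scale invariant. As $\Lambda>0$, we may choose the scale so that $\Lambda=J(\mu)$. Then \eqref{add} gives
\[
2A\ge J(F)+J(\mu)\ge2\sqrt{J(F)J(\mu)},
\]
and the first inequality is strict unless $a=1$ almost surely.

\emph{Step 1: smoothing.} It is enough to prove \eqref{add} when $f$ is smooth and positive. To see this, convolve $F$ with $N(0,\epsilon I_d)$ and let $\epsilon\to0$. The densities and their gradients converge in $L^1$, and the spatial rank functions converge uniformly. The maps $\nabla\varphi$ converge wherever the distribution function of $\|X\|$ lies in $(0,1)$, and $\nabla f=0$ almost everywhere outside this set. So $J(F)$ and $A$ converge. The quantile functions of $\|X\|$ converge in $L^1(0,1)$. Hence, as functions of $U$, the vectors $X$ converge in $L^1$ and the elements $\Psi(X)$ converge in $L^2$. So $\Lambda$ converges. Fatou's lemma handles the right side of \eqref{add}.

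Now $r\mapsto\rho$ is a $C^1$ diffeomorphism of $(0,\infty)$. With $b=d\rho/dr$, the derivative $M$ of $\nabla\varphi$ satisfies
\[
M=aI_d+(b-a)\theta\theta^T,\qquad M^{-1}=\frac1aI_d+Q,\qquad Q=\Big(\frac1b-\frac1a\Big)\theta\theta^T .
\]
Choose smooth radial cutoffs $0\le\chi_j\le1$ that equal $1$ for $2/j\le\|x\|\le j$ and vanish outside $1/j\le\|x\|\le2j$. Take their gradients to be $O(j)$ on the inner shell and $O(1/j)$ on the outer shell. Since $d>2$ and both densities are locally bounded, $\nabla\chi_j\to0$ in $L^2(F)$ and in $L^2(\mu)$.

\emph{Step 2: the term $A$.} The field $x\mapsto R(\nabla\varphi(x),\mu)$ is bounded, and it is $C^1$ away from the origin. Its divergence is $\E\tr\{D(\nabla\varphi(x)-U_2)M(x)\}\ge0$. Integrate by parts with the cutoffs. This gives $A=\E\tr\{D(U_1-U_2)M_1\}$. After symmetrizing and averaging over the directions, we get $2A=\E\mathcal A$, where
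\[
\mathcal A=C(\rho_1,\rho_2)(a_1+a_2)+B(\rho_1,\rho_2)(b_1-a_1)+B(\rho_2,\rho_1)(b_2-a_2)\ge0 .
\]
Also $J(F)=\E C(r_1,r_2)$ and $J(\mu)=\E C(\rho_1,\rho_2)$.

\emph{Step 3: the term $\Lambda$.} Let $g$ be the density of $\mu$, and let $h^{(j)}=-\nabla(\chi_jg)(U)/g(U)$. These functions are centered and converge to $s_\mu$ in $L^2$, so $\cE(h^{(j)};X)\to\Lambda$. The map $U\mapsto X$ is bi-Lipschitz on the support of $\chi_j$, and $D$ is locally integrable. We may therefore integrate by parts in both $U_1$ and $U_2$:
\[
\cE(h^{(j)};X)=\E\big[\chi_j(U_1)\chi_j(U_2)\tr\{M_1^{-1}D(X_1-X_2)M_2^{-1}\}\big].
\]
The matrix kernel $D(x-x')$ is positive semidefinite, since the Fourier transform of $D$ is a positive multiple of $\xi\xi^T/\|\xi\|^{d+1}$. So the term $\tr\{Q_1D(X_1-X_2)Q_2\}$ makes a nonnegative contribution. Dropping it gives $\cE(h^{(j)};X)\ge\E[\chi_j(U_1)\chi_j(U_2)\mathcal L]$, where
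\[
\mathcal L=\frac{C(r_1,r_2)}{a_1a_2}+\frac{B(r_1,r_2)}{a_2}\Big(\frac1{b_1}-\frac1{a_1}\Big)+\frac{B(r_2,r_1)}{a_1}\Big(\frac1{b_2}-\frac1{a_2}\Big).
\]

\emph{Step 4: a pointwise bound.} Suppose that $\rho_1<\rho_2$, so that $r_1<r_2$ as well. Put $t=\rho_1/\rho_2$ and $v=r_1/r_2$. Then $a_2/a_1=v/t$. By homogeneity,
\begin{align*}
&\rho_2\{\mathcal A+\mathcal L-C(r_1,r_2)-2C(\rho_1,\rho_2)\}\\
&\qquad=C(t)(a_1+a_2-2)+C(v)\Big(\frac1{a_1}-a_2\Big)+\Big[B(t)(b_1-a_1)+B(v)\Big(\frac1{b_1}-\frac1{a_1}\Big)\Big]\\
&\qquad\quad+\Big[t^2B(t)(b_2-a_2)+\frac{a_2}{a_1}v^2B(v)\Big(\frac1{b_2}-\frac1{a_2}\Big)\Big].
\end{align*}
For positive numbers, $P(b-a)+S(1/b-1/a)\ge-(\sqrt{Pa}-\sqrt{S/a})^2$. Hence the two brackets are at least $-L_1^2$ and $-L_2^2$. By Lemma \ref{pair}, the whole expression is at least $\epsilon_d(a_1+1/a_1-2)$. The case $\rho_2<\rho_1$ is symmetric.

Insert the resulting lower bound for $\mathcal L$ in Step 3 and let $j\to\infty$. Since $\mathcal A$, $C(r_1,r_2)$ and $C(\rho_1,\rho_2)$ are integrable, we obtain \eqref{add}. \done

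\pf{Theorem \ref{compare}} By \eqref{eff} and \eqref{reduce},
\[
\eff(\mu,F)\ge\frac{A^2\Lambda}{J(F)J(\mu)\lambda(\mu)I(\mu)} .
\]
Now apply Lemma \ref{key}. \done

\pf{Theorem \ref{CS}} Take a minimizing sequence for \eqref{free} with mean zero. For such densities, the double integral is at least $\int\|x\|p$. For each $\epsilon>0$, the functional $\int p\log p+\epsilon\int\|x\|p$ is a relative entropy plus a constant. It is therefore bounded below and weakly lower semicontinuous. It follows that the sequence has bounded first moments and bounded entropies, and that a subsequence converges weakly to a density. Letting $\epsilon\to0$ shows that $\int p\log p$ is lower semicontinuous along this subsequence. So is the double integral, and hence the limit is a minimizer.

Symmetric decreasing rearrangement preserves $\int p\log p$. By Riesz's inequality \cite[Theorem 3.7]{LL}, applied to the indicators of $\{\|x-y\|\le t\}$, it does not increase the double integral. So there is a minimizer $\nu$, with density $p$, that is spherical about the origin.

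Put $u(x)=\int\|x-y\|p(y)\,dy\ge\|x\|$, and let $\tilde p$ be the density proportional to $e^{-u}$. The energy distance between $p$ and $\tilde p$ is nonnegative, that is,
\[
\frac12\iint\|x-y\|\,\tilde p(x)\tilde p(y)\,dx\,dy\le\int u\tilde p-\frac12\int up .
\]
This gives $\mathcal F(\tilde p)\le\mathcal F(p)-\int p\log(p/\tilde p)$, so $p=\tilde p$. Thus $p$ is positive and $C^1$, and its score is the bounded function $\nabla u=R(\cdot,\nu)$. In particular $\nu\in\cP$, and $J(\nu)=I(\nu)$ by Lemma \ref{score}.

Let $Z\sim\nu$, and let $h$ be bounded and centered. The second derivative of $\mathcal F((1+\epsilon h)p)$ at $\epsilon=0$ is $\E h^2-\cE(h;Z)$, and it must be nonnegative. So $\lambda(\nu)\le1$. Since $J(\nu)\le\lambda(\nu)I(\nu)$ by \eqref{lam}, we get $\lambda(\nu)=1$. Theorem \ref{compare} now gives $\eff(\nu,F)\ge1$, strictly outside the location-scale family of $\nu$. Within that family, $\eff(\nu,F)=1$ by \eqref{eff}.

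Finally, for $F=\nu$ and any reference $\mu$, \eqref{lam} gives $\eff(\mu,\nu)\le I(\nu)\lambda(\nu)/J(\nu)=1$. If $\nu'$ is another minimizer that is spherical about the origin, then $\eff(\nu',\nu)=1$. So $\nu$ is a dilation of $\nu'$, and $\lambda(\nu)=\lambda(\nu')=1$ forces $\nu=\nu'$. \done

We turn to the normal reference. For centered $h$ we use the representation
\begin{equation}\label{mix}
\cE(h;Z)=\frac1{2\sqrt\pi}\int_0^\infty\E\big[h_1^Th_2\,e^{-t\|Z_1-Z_2\|^2}\big]\,t^{-3/2}\,dt .
\end{equation}
For bounded $h$, it follows from $\|z\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t\|z\|^2})t^{-3/2}dt$. Bounded functions suffice below, since $\cE$ is continuous on $L^2$.

\begin{lemma}\label{normal}
We have $J(\gamma_d)=J_d$, $\lambda(\gamma_d)\le\ell_d$ and $J_d\ell_d<1/2$. Moreover, $J_d/(d\ell_d)>0.939$ for $d\ge4$.
\end{lemma}

\pf{Lemma \ref{normal}} The score of $U\sim\gamma_d$ is $U$. Hence $J(\gamma_d)=\E[U^TR(U,\gamma_d)]=\frac12\E\|U_1-U_2\|=J_d$.

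The form $\cE(\cdot;U)$ is rotation invariant. So we may treat the radial functions and their orthogonal complement separately. Write $t=z/\{2(1-z)^2\}$ with $0<z<1$. On $L^2(\gamma_d)$, the kernel $e^{-t\|x-y\|^2}$ has the eigenvalues $(1-z)^dz^j$, $j\ge0$. The largest is simple, with a radial eigenfunction; see \cite[Section 4.3.1]{RW} and take tensor products. If $h$ is orthogonal to all radial functions, then \eqref{mix} gives
\[
\frac{\cE(h;U)}{\E h^2}\le\frac1{\sqrt{2\pi}}\int_0^1z^{-1/2}(1+z)(1-z)^d\,dz=\ell_d .
\]
Taking $h=e^TU$ shows that $J_d/d\le\ell_d$.

On centered radial functions, the ratio is bounded by the trace of the covariance of $\E[\Psi(U)\mid\|U\|]$. This trace equals $\E\|U\|\,(\sqrt2-\E\|\theta_1-\theta_2\|)$. From $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[-1,1]$, we get $\E\|\theta_1-\theta_2\|\ge\sqrt2\,(1-1/(2d))$. Since $\E\|U\|=\sqrt2J_d$, the trace is at most $J_d/d\le\ell_d$.

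When $d$ is replaced by $d+2$, the quantities $J_d\ell_d$ and $J_d/(d\ell_d)$ are multiplied by
\[
\frac{(d+1)^2(d+4)}{d(d+5/2)(d+7/2)}>1\qquad\text{and}\qquad\frac{(d+5/2)(d+7/2)}{(d+2)(d+4)}>1,
\]
respectively. The first quantity tends to $1/2$ by Stirling's formula. The second exceeds $0.939$ for $d=4$ and $d=5$. \done

\pf{Theorem \ref{fixed}} The infimum is at most $1$, as $F=\gamma_d$ shows. Let $\Phi$ be the standard normal distribution function and put $z_*=\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$. All $o(1)$ terms below refer to $d\to\infty$ and are uniform in the spherical law $F$, which we center at the origin.

Consider $T_\mu$ with $\mu=\gamma_d$. The variance of $\|W\|^2$ is twice the second moment of the doubly centered version of $\|U_1-U_2\|$. Write
\[
\|U_1-U_2\|=\frac{\|U_1-U_2\|^2+2d}{2\sqrt{2d}}-\frac{(\|U_1-U_2\|-\sqrt{2d})^2}{2\sqrt{2d}} .
\]
Double centering turns the first term into $-U_1^TU_2/\sqrt{2d}$, and the second term is $o(1)$ in $L^2$. So the variance tends to $1$. Since $\lambda(\gamma_d)\le\ell_d\to0$, the centered variable $\|W\|^2$ is asymptotically standard normal. The cross term $2\delta\langle W,\kappa\rangle$ has variance at most $4\ell_d\delta^2\|\kappa\|^2$, and $\|\kappa\|^2=\cE(s;U)/d$. Hence
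\[
\delta_\mu^2\,\cE(s;U)/d=z_*+o(1).
\]

Now consider $T_E$. For $j=1,\dots,d$, the functions $h(\|x\|)x_j$ form a subspace of $L^2(F)$ that is invariant under the operator of the form $\cE(\cdot;X)$. These $d$ subspaces are orthogonal and have the same largest eigenvalue $\lambda_*$. They contain the coordinates of $U$, so $\lambda_*\ge\Lambda/d$. Their sum contains $e^Ts$, so the variance of $\langle W,\kappa\rangle$ is at most $\lambda_*\|\kappa\|^2$. Also, $\|W\|^2$ is the sum of $\lambda_*\chi_d^2$ and an independent variable.

Put $z=\delta^2\|\kappa\|^2/(\sqrt{2d}\,\lambda_*)$. Then
\[
\frac{\|W+\delta\kappa\|^2}{\sqrt{2d}\,\lambda_*}=\frac{\chi_d^2-d}{\sqrt{2d}}+\zeta+z+\varepsilon .
\]
Here $\zeta$ is independent of $\chi^2_d$ and does not depend on $z$, and $\E\varepsilon^2\le4z/\sqrt{2d}$. For $z\le z_*$, the distribution function of this variable is uniformly within $o(1)$ of that of $N(z,1)+\zeta$, with independent summands. By the Neyman--Pearson lemma, the power is at most $\Phi(\Phi^{-1}(\alpha)+z)+o(1)$. Since $\|\kappa\|^2=J(F)/d$, we get
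\[
\delta_E^2\,J(F)/d\ge(z_*-o(1))\sqrt{2d}\,\lambda_* .
\]
By \eqref{reduce} and Lemma \ref{key},
\[
\frac{\delta_E^2}{\delta_\mu^2}\ge(1-o(1))\sqrt{2d}\;\frac{A^2\Lambda}{d\,J_d\,J(F)}\ge(1-o(1))\sqrt{2/d}\;J_d=1-o(1).
\]
This completes the proof. \done

The last two lemmas require no symmetry.

\begin{lemma}\label{proj}
If $\mu=\gamma_d$ and $F\in\cP$, then $A\ge J(F)$.
\end{lemma}

\pf{Lemma \ref{proj}} Let $F_e$ and $f_e$ be the distribution function and the density of $e^TX$. The density is bounded, since its derivative is integrable. For a constant $c>0$ we have $z/\|z\|=c\int e\,\mathrm{sign}(e^Tz)\,de$. So $R(x,F)=c\int e\{2F_e(e^Tx)-1\}\,de$, and
\[
J(F)=2c\int\Big(\int f_e^2\Big)de,\qquad A=2c\int\E[e^Ts\;\Phi(e^TU)]\,de .
\]
We compare the two integrands for a fixed $e$.

We use the following facts from \cite[Section 4 and Appendix]{M97}. At $F$-almost every $x$, the convex function $\varphi$ has a positive definite Hessian $M$ in the sense of Alexandrov. At $\nabla\varphi(x)$, the conjugate $\varphi^*$ has gradient $x$ and Hessian $M^{-1}$.

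In the interior of the domain of $\varphi$, let $\psi$ be $\Phi$ applied to the right derivative of $\varphi$ in the direction $e$. Put $\psi=1$ elsewhere. Then $\psi(X+\epsilon e)\ge\psi(X)$ almost surely, for each $\epsilon>0$. Since $\nabla f$ is integrable, Fatou's lemma gives
\[
\E[e^Ts\;\Phi(e^TU)]=\lim_{\epsilon\downarrow0}\E\frac{\psi(X+\epsilon e)-\psi(X)}{\epsilon}\ge\E[\Phi'(e^TU)\,e^TMe]\ge\E\frac{\Phi'(e^TU)}{e^TM^{-1}e}.
\]

Let $V=U-(e^TU)e$, which is independent of $e^TU$. Then $e^TX=S_V(e^TU)$, where $S_v(t)=e^T\nabla\varphi^*(te+v)$. For almost every $v$, the function $S_v$ is nondecreasing, with derivative $e^TM^{-1}e>0$ almost everywhere. So $e^TX$ has a conditional density $f(\cdot\mid v)$ given $V=v$, and $f(S_v(t)\mid v)=\Phi'(t)/S_v'(t)$ for almost every $t$. The last expectation above therefore equals $\E\int f(x\mid V)^2dx$. By Jensen's inequality, this is at least $\int f_e^2$. \done

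\begin{lemma}\label{iso}
For every $F\in\cP$, $\ \lambda(F)J(F)\ge\max\{1/3,\ (d-1)/(2d+10)\}$.
\end{lemma}

\pf{Lemma \ref{iso}} Write $\lambda=\lambda(F)$. Taking $h=R(X,F)$ in \eqref{cs} and \eqref{lam} gives $\lambda J(F)\ge\E\|R(X,F)\|^2$. The right side is the expected cosine of an angle of the triangle formed by three independent observations. The three cosines of a triangle sum to at least $1$. This gives the bound $1/3$.

For the second bound, place the origin at a minimizer of $x\mapsto\E(\|X_1-x\|^2+\|X_2-x\|^2)^{1/2}$. Put
\[
r=\|X\|,\qquad\Delta=(r_1^2+r_2^2)^{1/2},\qquad I_0=\E\Delta^{-1}.
\]
The choice of origin gives $\E[X_1/\Delta]=0$. Every term of the expansion
\begin{equation}\label{exp}
e^{-t\|X_1-X_2\|^2}=\sum_{j\ge0}e^{-t\Delta^2}\frac{(2tX_1^TX_2)^j}{j!}
\end{equation}
is a positive semidefinite kernel. Since $1/x=\pi^{-1/2}\int_0^\infty e^{-tx^2}t^{-1/2}dt$, keeping only the term $j=0$ shows that $(d-1)I_0\le J(F)$. It remains to prove that $(d+5)\lambda I_0\ge1/2$.

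\emph{An angular test function.} Let $h(X_1)=\E[X_1/\Delta\mid X_1]$ and $q=\|h\|\le1$. Then $h$ is centered. In \eqref{mix}, keep only the term $j=1$ of \eqref{exp}. The squared Frobenius norm of the matrix $\E[hX^Te^{-tr^2}]$ is at least $1/d$ times its squared trace. Hence
\[
\cE(h;X)\ge\frac1{d\sqrt\pi}\int_0^\infty\big(\E[qre^{-tr^2}]\big)^2\,t^{-1/2}dt .
\]
By the Cauchy--Schwarz inequality,
\[
\E q^2=\E\frac{q_1r_1}{\Delta}=\frac1{\sqrt\pi}\int_0^\infty\E[qre^{-tr^2}]\,\E[e^{-tr^2}]\,t^{-1/2}dt\le\{d\,\cE(h;X)\,I_0\}^{1/2}.
\]
With \eqref{lam}, this gives
\begin{equation}\label{ang}
\E q^2\le d\lambda I_0 .
\end{equation}

\emph{A radial test function.} Let $\eta_{ij}=(r_j^2-r_i^2)/(r_j^2+r_i^2)$ and $g(X_1)=\E[\eta_{12}\mid X_1]$. Then $g$ is centered, and
\[
\E g^2=2\,\E\frac{g_1r_2^2}{\Delta^2}=2\int_0^\infty\E[ge^{-tr^2}]\,\E[r^2e^{-tr^2}]\,dt .
\]
Apply the Cauchy--Schwarz inequality with the weights $t^{-3/2}$ and $t^{3/2}$, and keep only the term $j=0$ in \eqref{mix}. Since $r_1^2r_2^2\le\Delta^4/4$, we obtain
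\[
(\E g^2)^2\le8\sqrt\pi\,\cE(g;X)\,\Gamma(5/2)\,\E\frac{r_1^2r_2^2}{\Delta^5}\le\frac{3\pi}2\,\cE(g;X)\,I_0 .
\]
With \eqref{lam}, this gives
\begin{equation}\label{rad}
\E g^2\le5\lambda I_0 .
\end{equation}

\emph{Combining the two.} Order three radii increasingly, and let $a=\eta_{12}$, $b=\eta_{23}$, $c=\eta_{13}$. Since $\eta_{ij}=\tanh\log(r_j/r_i)$, we have $0\le a,b\le c\le a+b$. Therefore
\[
3(ac+bc-ab)-(a^2+b^2+c^2)=(a+b)(3c-a-b)-ab-c^2\ge2c^2-c^2-c^2=0 .
\]
Symmetrizing $\E g^2=\E[\eta_{12}\eta_{13}]$ over three independent radii now gives $\E g^2\ge\E\eta_{12}^2/3$.

Define $\omega\in[0,\pi/4]$ by $\cos\omega=(r_1+r_2)/(\sqrt2\Delta)$. Then $|\eta_{12}|=\sin2\omega$, and
\[
1-\cos\omega=\frac{\eta_{12}^2}{4\cos^2\omega\,(1+\cos\omega)}\le\frac{\eta_{12}^2}3 .
\]
Since $\E q=\E[r_1/\Delta]=\E\cos\omega/\sqrt2$, it follows that
\[
\E q^2\ge\frac12(\E\cos\omega)^2\ge\frac12-\E(1-\cos\omega)\ge\frac12-\E g^2 .
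\]
Together with \eqref{ang} and \eqref{rad}, this gives $(d+5)\lambda I_0\ge1/2$. \done

\pf{Theorem \ref{general}} By \eqref{reduce} and Lemma \ref{proj}, $\cE(s;U)\ge J(F)^2/J_d$. Insert this in \eqref{eff} and apply Lemmas \ref{normal} and \ref{iso}. \done

\end{document}
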